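# How large must an environment be to reveal a value system?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Value alignment; Multi-objective reinforcement learning; Lexicographic preferences; Lower bounds

## Abstract

An ethical embedding makes an agent's optimal behaviour agree with a value system, that is, a ranking of $n$ moral values. Different rankings may nevertheless produce the same behaviour, and then no observer can tell which one was embedded. We ask how large an environment must be for behaviour to determine most of the $n!$ rankings, and we answer up to logarithmic factors. With stochastic transitions, $\Theta(n\log n)$ state–action pairs are necessary and sufficient. With deterministic transitions, the answer is $\tilde\Theta(n^{3/2})$. If the initial state is also fixed, it is $\tilde\Theta(n^2)$, so that posing one dilemma per pair of values is nearly optimal. The lower bounds allow arbitrary real rewards, cycles, and any discount factor.

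## 1. Introduction

One way to align a learning agent with moral values is to design its environment so that aligned behaviour is optimal [1–3]. Rodriguez-Soto et al. [1] show how to do this for a *value system*, a total order on $n$ values, each with its own reward function. Their *ethical embedding* weighs the rewards so that the optimal policies are exactly the lexicographically optimal ones.

Their driving experiment shows that the order of the values can change behaviour drastically. It also shows that the order can leave no trace. In Table 1 of [1], the rankings (safety, comfort, achievement) and (comfort, safety, achievement) receive the same weights and the same policy. An auditor watching the car cannot tell which was deployed, and a benchmark built on this environment cannot detect a learner that confuses them.

This suggests a question that, to our knowledge, has not been studied. **How large must an environment be for aligned behaviour to reveal the whole value system?** The obvious design poses one dilemma per pair of values and has quadratic size. We know of no smaller design in the literature. An examiner who adapts each question to earlier answers needs only $O(n\log n)$ questions. An environment, however, is fixed in advance, and the agent takes all later consequences into account whenever it acts.

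We find that the answer depends on how much randomness the environment contains. The table bounds the least number of state–action pairs needed to reveal at least half of the value systems.

| Class of environments | Lower bound | Upper bound |
|---|---|---|
| Stochastic | $\Omega(n\log n)$ | $O(n\log n)$ |
| Deterministic, any initial states | $\Omega(n^{3/2}/\log^{5/2}n)$ | $O(n^{3/2}\log^{3/2}n)$ |
| Deterministic, one initial state | $\Omega(n^2/\log^3 n)$ | $O(n^2)$ |

We make three contributions. First, we build a stochastic environment of optimal order that reveals all $n!$ value systems (Theorem 1). Second, we show that deterministic environments can also beat the pairwise design by a polynomial factor (Theorem 2). Third, and principally, we prove nearly matching lower bounds for both deterministic classes (Theorems 3 and 4).

Section 2 gives the background and Section 3 formalises the problem. Section 4 presents the constructions and Section 5 the lower bounds. Section 6 discusses related work, and Section 7 concludes.

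## 2. Background

### 2.1. Environments and value systems

An *environment* is a finite multi-objective Markov decision process $\mathcal M=\langle S,\mathcal A,\vec R,T\rangle$, with rewards $\vec R(x,a)\in\mathbb R^n$ and a discount factor $\gamma\in(0,1)$. Every state has at least one action, and a terminal state has only a zero-reward self-loop. The *size* of $\mathcal M$ is $m=\sum_x|\mathcal A(x)|$. We write $e_i$ for the $i$-th unit vector of $\mathbb R^n$.

A *value system* is a permutation $\sigma=(\sigma_1,\dots,\sigma_n)$ of the values $1,\dots,n$, with the most preferred first. It orders $\mathbb R^n$ lexicographically. A policy is *aligned* with $\sigma$ if its vector of expected discounted rewards is maximal in this order at every state. We write $V^\sigma(x)$ for the maximal vector at $x$.

We use the standard description of aligned policies [4]. Discard the actions that are suboptimal for $\sigma_1$, then those that are suboptimal for $\sigma_2$ in what remains, and so on. The aligned policies are those that use only surviving actions. In particular, a deterministic stationary aligned policy exists, and $V^\sigma$ satisfies the Bellman equation with a lexicographic maximum.

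### 2.2. Two standard tools

A *sorting network* has $n$ wires and a fixed sequence of layers of disjoint comparators. Each comparator sends the larger of its two inputs to one designated wire and the smaller to the other, and the network sorts every input. There are sorting networks with $O(\log n)$ layers [5].

We also need a familiar concentration inequality.

**Lemma 1.** *Let $Z_1,\dots,Z_k\in[0,1]$ be adapted to a filtration, and let $p_t$ be the conditional mean of $Z_t$ given the past. For $\lambda>0$, each of the events*
$$\sum p_t>2\sum Z_t+2\lambda\qquad\text{and}\qquad\sum Z_t>2\sum p_t+\lambda$$
*has probability at most $e^{-\lambda}$.*

**Proof.** On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum(p_t/2-Z_t)$ and $\exp\sum(Z_t-2p_t)$ have mean at most 1. Apply Markov's inequality. $\square$

## 3. Formalisation of the revelation problem

If $V^\sigma=V^\tau$, then $\sigma$ and $\tau$ have the same aligned policies, and so the same ethical embeddings. Otherwise they share no aligned policy. This motivates our central definition.

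**Definition 1 (Revelation).** Let $S_0\subseteq S$ be a set of initial states. An environment *reveals $\sigma$ from $S_0$* if, for every $\tau\ne\sigma$, there is an $x\in S_0$ with $V^\tau(x)\ne V^\sigma(x)$. When $S_0=S$, we simply say that it *reveals* $\sigma$.

**Example 1 (Pairwise dilemmas).** Arrange $\binom n2$ states in a chain, one for each pair $\{i,j\}$. Give that state two actions, with rewards $e_i$ and $e_j$, both leading to the next state. An aligned agent chooses the preferred value of every pair. This deterministic environment has size $O(n^2)$ and reveals every value system from its first state.

**Problem 1.** For a given class of environments, find the least size of an environment that reveals at least half of the $n!$ value systems.

The fraction one half is immaterial. Our constructions reveal a fraction at least $1-1/n$, and our lower bounds apply as soon as a fraction $1/n$ is revealed. For the same reason, nothing changes if one forbids ranking achievement first, as in [1].

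### 3.1. A local criterion for deterministic environments

An environment is *deterministic* if every action has a single successor. It is then a directed multigraph with $m$ edges. A path $P$ may repeat states, and $r(P)\in\mathbb R^n$ denotes its discounted reward. A *menu* is a non-empty set of paths of one of two kinds:

- $W(x,y,\ell)$, the paths from $x$ to $y$ with exactly $\ell\le m$ edges, called a *finite menu of length $\ell$*;
- $W(x)$, the infinite paths from $x$.

We process $\sigma$ one value at a time. At *stage* $t$, the values $U_t=\{\sigma_{t+1},\dots,\sigma_n\}$ remain. For a menu $X$, put $X_0=X$ and
$$f_i^t(X)=\max_{P\in X_t}r_i(P),\qquad X_t[i]=\operatorname*{arg\,max}_{P\in X_t}r_i(P),\qquad X_{t+1}=X_t[\sigma_{t+1}].$$
The maxima exist by compactness, and $f_i^t(X)$ is non-increasing in $t$. We abbreviate $V_i^t(x)=f_i^t(W(x))$.

**Definition 2 (Threats and drops).** A set $Y\subseteq X$ is *live* at stage $t$ if it meets $X_t$. A value $i\in U_t$ *threatens* $Y$ at $t$ if $Y$ is live and misses $X_t[i]$. We write $\theta_t(Y)$ for the number of such values, and we treat a single path as a one-element subset of its menu.

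A pair $(i,t)$ with $i\in U_{t+1}$ is a *drop* of $X$ if $f_i^{t+1}(X)<f_i^t(X)$, or equivalently if $X_t[i]\cap X_{t+1}=\emptyset$.

Thus a threat would eliminate $Y$ if it came next, and a drop occurs when serving $\sigma_{t+1}$ costs value $i$ something. Let $D_t$ be the set of values $i$ such that $(i,t)$ is a drop of $W(x)$ for some $x\in S_0$. This set depends only on $\sigma_1,\dots,\sigma_{t+1}$.

**Lemma 2.** *In a deterministic environment, the following are equivalent:*

1. *$\sigma$ is revealed from $S_0$.*
2. *Every exchange of two consecutive values of $\sigma$ changes $V^\sigma$ somewhere on $S_0$.*
3. *$\sigma_{t+2}\in D_t$ for all $0\le t\le n-2$.*

**Proof.** Clearly (1) implies (2).

If $(\sigma_{t+2},t)$ is not a drop of $X$, then $X_t[\sigma_{t+1}]\cap X_t[\sigma_{t+2}]$ is non-empty. This intersection equals $X_{t+2}$ whichever of the two values is processed first. So (2) implies (3).

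Finally, suppose that $\tau\neq\sigma$ has the same value vectors on $S_0$. Let $k$ be the length of the common prefix of $\sigma$ and $\tau$, and write $j=\tau_{k+1}=\sigma_{t+2}$, where $t\ge k$. For $x\in S_0$, any $P\in W(x)_n$ is also optimal for $\tau$, so $r_j(P)=V_j^k(x)$. Since $P$ stays live, $V_j^s(x)$ is constant for $s\ge k$. Hence $j\notin D_t$, and (3) fails. $\square$

## 4. Building revealing environments

### 4.1. Stochastic environments

We let the Bellman equation run a sorting network. The use of a sorting network follows Goemans's formulation of the permutahedron [6]. A Bellman equation offers maxima but no minima, so we store each wire as a difference of two state values. The same difference device appears in the tropical description of neural networks [7].

**Theorem 1.** *For every $n\ge2$ and $\gamma$, there is an environment of size $O(n\log n)$ that reveals all value systems from one initial state. One run of $O(n\log^3n)$ steps of an aligned policy determines the value system with probability at least $1-1/n$.*

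*Conversely, an environment that reveals at least a fraction $1/n$ of the value systems has size $\Omega(n\log n)$.*

**Proof.** Fix a sorting network with $d=O(\log n)$ layers, and create an initial state $x_0$. For every level $l\le d$ and wire $k$, we define states $p_{l,k}$ and $q_{l,k}$.

The states $p_{0,k}$ and $q_{0,k}$ each have one action, leading to $x_0$, with rewards $e_k$ and $0$ respectively. All other rewards are zero.

Write $[x,y]$ for an action that leads to $x$ or $y$ with equal probability, and write $p_k,q_k$ for the states of level $l-1$. Consider a comparator of layer $l$ that joins wires $j,k$ and sends the larger input to $j$. Create three states:

- $c$, with actions $[p_j,q_k]$ and $[q_j,p_k]$;
- $c^+$, with action $[p_j,p_k]$;
- $c^-$, with action $[q_j,q_k]$.

Set $(p_{l,j},q_{l,j})=(c,c^-)$ and $(p_{l,k},q_{l,k})=(c^+,c)$. For a wire $k$ that is idle in layer $l$, create $p_{l,k}$ with action $[p_k,p_k]$ and $q_{l,k}$ with action $[p_k,q_k]$. The only action of $x_0$ leads to a uniformly random comparator state $c$. The size is $O(nd)$.

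Feed $e_1,\dots,e_n$, ordered according to $\sigma$, into the network. Let $u_{l,k}$ be the vector on wire $k$ after layer $l$. We claim that
$$V^\sigma(p_{l,k})-V^\sigma(q_{l,k})=(\gamma/2)^l\,u_{l,k}.\tag{1}$$
This holds for $l=0$, and idle wires preserve it. At a comparator, let $u,u'$ be the inputs and put $b=V^\sigma(c^-)$. By induction, the two actions of $c$ are worth $b+(\gamma/2)^lu$ and $b+(\gamma/2)^lu'$, while $V^\sigma(c^+)=b+(\gamma/2)^l(u+u')$. Since $u+u'-\max(u,u')=\min(u,u')$, this proves (1).

The unique optimal action at $c$ therefore shows the outcome of its comparator. Together, these outcomes determine where the network routes each input, and hence determine $\sigma$. Every comparator state is reached from $x_0$ in one step with positive probability. A policy that is optimal at $x_0$ must therefore act optimally at all of them, so $\sigma$ is revealed from $x_0$.

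Each return to $x_0$ takes at most $d+2$ steps. By the coupon collector bound, $O(n\log^2n)$ returns visit all comparator states with probability at least $1-1/n$.

For the converse, distinct revealed value systems have distinct deterministic aligned policies. There are $\prod_x|\mathcal A(x)|\le2^m$ deterministic policies, so $2^m\ge(n-1)!$. $\square$

The induction also works with scalars in place of the vectors $e_i$. In this environment, therefore, any weights $w_{\sigma_1}>\dots>w_{\sigma_n}>0$ form an ethical embedding of $\sigma$.

### 4.2. Deterministic environments

A choice between two *groups* of values normally shows only which group holds the most preferred value of their union. We make such choices informative further down the ranking by muting every value that does not come after a chosen *pivot*.

**Theorem 2.** *For every $\gamma$ and all large $n$, there is a random deterministic environment of size $O(n^{3/2}\log^{3/2}n)$ that reveals each given value system with probability at least $1-1/n$. Consequently, some fixed environment of this size reveals at least a fraction $1-1/n$ of the value systems.*

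**Proof.** Our graphs are graded: the terminal state has level 0, and every edge from a level $l\geq1$ goes to level $l-1$. We specify nominal rewards and multiply those leaving level $l$ by $\gamma^l$. The discounted reward of a path from level $l$ is then $\gamma^l$ times its nominal sum, so we may ignore discounting.

*Gates.* Let $K$ be a power of two with $\sqrt{n\ln n}\le K\le2\sqrt{n\ln n}$. A *module* is specified by a pivot $p\in\{0,\dots,n\}$ and a grouping $G:\{1,\dots,n\}\to\{1,\dots,K\}$. The dummy pivot $0$ is deemed to precede every value, and we set $e_0=3(e_1+\dots+e_n)$.

A *gate* for value $i$ is a state with two parallel edges. A *closed* gate offers $2e_i$ or $e_p$, and an *open* gate offers $2e_i$ or $e_p+e_i$. If $p$ strictly precedes $i$, an aligned agent collects $e_p$ at the closed gate and $e_p+e_i$ at the open one. Otherwise it collects $2e_i$ at both.

*Sharing the gates.* For each group $g$ we want a state $y_g$ from which the agent passes one gate per value, with exactly the gates of group $g$ open. Take a complete binary tree whose leaves are the groups, and associate the terminal state with its root. From the state of every other node, lead to the state of its parent through closed gates for the values below its sibling. From $y_g$, lead to the state of leaf $g$ through open gates for group $g$. An empty chain of gates identifies its two ends.

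This uses $n(1+\log_2K)$ gates. Each $y_g$ has level $n$ and nominal value
$$b+\sum\{e_i:\ G(i)=g,\ p\text{ precedes }i\},\tag{2}$$
where $b$ is the total collected at $n$ closed gates, one per value. For each pair $g\ne g'$, add a *test* state with zero-reward edges to $y_g$ and $y_{g'}$. The module has size $O(n\log K+K^2)=O(n\log n)$.

*Detecting an exchange.* Let $i=\sigma_t$ and $j=\sigma_{t+1}$. Suppose that $p$ precedes $i$, that $G(i)\ne G(j)$, and that no value strictly between $p$ and $i$ lies in either of these two groups. Exchanging $i$ and $j$ leaves the vectors (2) unchanged. The difference between the vectors for $G(i)$ and $G(j)$ is zero on all values before $i$, is $+1$ at $i$, and is $-1$ at $j$. Thus the exchange changes the value vector of their test state.

*Random modules.* Let $\kappa=\lceil64(n/K)\ln n\rceil$. Take $\kappa$ modules with the dummy pivot and $\kappa$ with uniformly random pivots in $\{1,\dots,n\}$. Choose the groupings uniformly, and make all choices independently.

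If the pivot precedes $i$ and fewer than $K$ values lie between them, the grouping is suitable with probability at least $(1-1/K)(1-2/K)^{K-1}\ge1/32$. For $t\le K$, the dummy pivot has this property. For $t>K$, a random pivot has it with probability $K/n$. Hence the exchange goes undetected with probability at most $\exp(-\kappa K/(32n))\le n^{-2}$.

A union bound and Lemma 2 show that $\sigma$ is revealed with probability at least $1-1/n$. The total size is $O(\kappa n\log n)=O(n^{3/2}\log^{3/2}n)$. Averaging over $\sigma$ gives the fixed environment. $\square$

## 5. Lower bounds for deterministic environments

By Lemma 2, revealing a random value system requires almost every remaining value to drop at almost every stage. We show that a small deterministic environment cannot produce so many drops.

Throughout this section, $n$ is large and implicit constants are absolute. Put
$$\Lambda=10\ln(mn),\qquad I=\{t\in\mathbb Z:n/4\le t\le n/2\}.$$
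If a fraction $1/n$ of the value systems is revealed, Theorem 1 gives $m\ge n$, and so $\Lambda=O(\log m)$.

### 5.1. Splits and routes

Let $Y$ be the set of paths of a menu $X$ that are at state $h$ after $k$ steps. Such a path is an arbitrary prefix from a menu $X'$ followed by an arbitrary suffix from a menu $X''$. A positive combination of independently chosen vectors is lexicographically maximal exactly when each term is. So, if $Y$ is live at $t$, its live members are precisely the concatenations of paths in $X'_t$ and $X''_t$. For $i\in U_t$, it follows that
$$f_i^t(X)\ \ge\ f_i^t(X')+\gamma^kf_i^t(X''),\tag{3}$$
with equality if and only if $i$ does not threaten $Y$.

When $X$ is finite of length $\ell\ge2$ and $k=\lfloor\ell/2\rfloor$, we call $Y$ a *split*. A split of a menu of length 1 is a single edge. For infinite menus we use the following subsets.

**Definition 3 (Route).** A *route* $\rho$ from $x$ is a non-empty subset of $W(x)$ of one of two kinds, of length at most $m$.

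- An *open route* of length $k\ge1$ consists of the paths that are at a given *end* $h$ after $k$ steps. Its only *piece* is $W(x,h,k)$. Put $c_i^t(\rho)=f_i^t(W(x,h,k))$ and $\phi(\rho)=\gamma^k\mathbf 1_h\in\mathbb R^S$.
- A *loop route* of length $k+p$, where $k\ge0$ and $p\ge1$, consists of the paths that are at a given state $y$ after $k,k+p,k+2p,\dots$ steps. Its pieces are $W(x,y,k)$ and $W(y,y,p)$. Put $\phi(\rho)=0$ and
$$c_i^t(\rho)=f_i^t(W(x,y,k))+\frac{\gamma^k}{1-\gamma^p}f_i^t(W(y,y,p)).$$

The argument for (3) shows that, if $\rho$ is live at $t$ and $i\in U_t$, then
$$V_i^t(x)\ \ge\ c_i^t(\rho)+\langle\phi(\rho),V_i^t\rangle,\tag{4}$$
with equality if and only if $i$ does not threaten $\rho$.

A *lasso* of length $\ell$ is an infinite path made of a prefix and a repeated cycle, with $\ell$ edges between them. A deterministic stationary policy follows a lasso whose length is the number of distinct states that it visits.

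### 5.2. Typical value systems

Under a random order, a set of paths cannot survive many threats. The next lemma collects the consequences that we need.

Let $Y\subseteq X$ be a route or a split. Call a stage $t\in I$ *$\ell$-calm for $Y$* if $\theta_t(Y)\le16\ell\Lambda$ and every $X_t[i]$, for $i\in U_t$, contains a path with at most $16\ell\Lambda$ threats at $t$.

**Lemma 3.** *Fix $S_0$. A uniformly random $\sigma$ has all of the following properties with probability greater than $1-1/n$.*

- (a) *$\sum_t\theta_t(Y)\le4n\Lambda$ for every route and every split $Y$.*
- (b) *Every finite path and every lasso of length $\ell\le m$ has at most $16\ell\Lambda$ threats at each $t\in I$.*
- (c) *For every route or split $Y\subseteq X$ and every $1\le\ell\le m$, the menu $X$ has $O(\ell\Lambda^2)$ drops $(i,t)$ such that $t$ is $\ell$-calm for $Y$ and $i$ threatens $Y$ at $t$.*
- (d) *If $\sigma$ is revealed from $S_0$, then $\sum_{t\in I}|U_{t+1}\setminus D_t|\le2n\Lambda$.*

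**Proof.** Draw the values one at a time and apply Lemma 1, with $\lambda=\Lambda$ unless stated otherwise.

(a) Let $Z_t$ indicate that $\sigma_{t+1}$ threatens $Y$ at $t$. This eliminates $Y$, so $\sum Z_t\le1$. The conditional mean of $Z_t$ is $\theta_t(Y)/(n-t)$. Hence $\sum_t\theta_t(Y)\le n(2+2\Lambda)\le4n\Lambda$.

(b) A path of length 0 has no threats. For a path or lasso $P$ of length $\ell\ge1$, the same argument with $\lambda=\ell\Lambda$ gives $\sum_s\theta_s(P)\le4n\ell\Lambda$. Since $f_i^s$ is non-increasing in $s$, a value that threatens the single path $P$ at $t$ also threatens it at all earlier stages. Thus $(t+1)\theta_t(P)\le4n\ell\Lambda$.

(c) Put $\beta=16\ell\Lambda$. Whether $t$ is calm depends only on $\sigma_1,\dots,\sigma_t$. At a calm stage, let $\beta Z_t$ count the values $i$ that threaten $Y$ and for which $(i,t)$ is a drop. At other stages, let $Z_t=0$. Then $Z_t\le1$.

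At a calm stage, fix for each threatening $i$ a path in $X_t[i]$ with at most $\beta$ threats. A drop requires $\sigma_{t+1}$ to be one of these threats, which has conditional probability at most $2\beta/n$. So $Z_t$ has conditional mean at most $2\theta_t(Y)/n$. Together with (a), Lemma 1 gives $\sum Z_t\le17\Lambda$.

(d) For $t\in I$, let $Z_t$ indicate that $\sigma_{t+2}\notin D_t$. Given $\sigma_1,\dots,\sigma_{t+1}$, its mean is at least $|U_{t+1}\setminus D_t|/n$. If $\sigma$ is revealed, then $\sum Z_t=0$ by Lemma 2, and the bound follows.

There are $O(m^4)$ routes and splits, and at most $(2m)^\ell$ paths and lassos of length $\ell\ge1$. The total failure probability is therefore at most $O(m^5)e^{-\Lambda}+\sum_{\ell\ge1}(2m)^\ell e^{-\ell\Lambda}<1/n$. $\square$

Call $\sigma$ *typical* if it has these properties. An environment that reveals a fraction $1/n$ of the value systems from $S_0$ reveals a typical one. For typical $\sigma$, a finite menu has few drops relative to its length.

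**Lemma 4.** *If $\sigma$ is typical, every finite menu of length $\ell$ has $O(\ell\Lambda^3)$ drops $(i,t)$ with $t\in I$.*

**Proof.** A menu of length 0 has no drops. Otherwise, choose a split $Y$ of the menu $X$ that contains a path of $X_n$. Then $Y$ is always live. A threat to $Y$ is a threat to each of its live paths, so by (b) every $t\in I$ is $\ell$-calm for $Y$. By (c), there are $O(\ell\Lambda^2)$ drops $(i,t)$ with $t\in I$ at which $i$ threatens $Y$.

If $\ell=1$, every drop is of this kind. If $\ell\ge2$, any other drop has equality in (3) at stage $t$, while the inequality still holds at $t+1$. It is therefore a drop of $X'$ or of $X''$.

Now recurse on these two menus. The recursion has depth $O(\Lambda)$, and the lengths at each depth sum to at most $\ell$. $\square$

### 5.3. Few initial states

**Theorem 3.** *Suppose that a deterministic environment of size $m$ reveals at least a fraction $1/n$ of the value systems from $S_0$. Let $H$ be the largest number of distinct states that a deterministic stationary policy visits from one state of $S_0$. Then*
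$$|S_0|\cdot H=\Omega(n^2/\log^3m).$$
*In particular, if $|S_0|=1$, then $m=\Omega(n^2/\log^3n)$.*

**Proof.** Fix a typical revealed $\sigma$ and a state $x\in S_0$. A deterministic aligned policy follows a lasso of length at most $H$ from $x$. Let $\rho$ be the corresponding loop route, which is always live.

Each $W(x)_t[i]$ also contains a lasso of length at most $H$. Indeed, it suffices to follow a deterministic policy aligned with an order that begins $\sigma_1,\dots,\sigma_t,i$. By (b), every $t\in I$ is therefore $H$-calm for $\rho$.

Consider the drops $(i,t)$ of $W(x)$ with $t\in I$. By (c), the value $i$ threatens $\rho$ in only $O(H\Lambda^2)$ of them. By (4), each of the others is a drop of a piece of $\rho$, and Lemma 4 bounds their number by $O(H\Lambda^3)$. Summing over $x$ and using (d), we obtain
$$n^2/10-2n\Lambda\ \le\ \sum_{t\in I}|D_t|\ =\ O(|S_0|H\Lambda^3).$$
This proves the first claim if $\Lambda\le n/40$, and the claim is trivial otherwise. The second claim follows because $H\le m$, and because we may assume $m\le n^2$. $\square$

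Theorem 3 also covers questionnaires made of independent one-step dilemmas, for which $H=2$. Such a questionnaire needs nearly $n^2$ dilemmas, even if each offers polynomially many options with arbitrary reward vectors.

### 5.4. Arbitrary initial states

When every state may be initial, many decisions can share the same long paths, as in Theorem 2. We now show that this sharing cannot save much more than it does there.

The idea is that a small family of routes controls all ties between routes. As a result, a value that opposes the aligned action at a state must usually have been a threat for many stages. Lemma 3(a) allows few such values.

**Theorem 4.** *A deterministic environment that reveals at least a fraction $1/n$ of the value systems has size $\Omega(n^{3/2}/\log^{5/2}n)$.*

**Proof.** We may assume $n\le m\le n^{3/2}$, so that $\Lambda=\Theta(\log n)$. Take $S_0=S$ and fix a typical revealed $\sigma$. For a constant $C$ chosen in Step 3, put
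$$L=\lceil Cm\Lambda^2/n\rceil,\qquad\Delta=\lfloor n^2/(Cm\Lambda^4)\rfloor.$$
For large $n$, we have $L\le m$ and $1\le\Delta\le n/100$.

An edge from $x$ is *live* at $t$ if it begins a path of $W(x)_t$. It is *$i$-optimal* at $t$ if it begins a path of $W(x)_t[i]$. By the elimination procedure of Section 2.1, a path lies in $W(x)_t$ exactly when all its edges are live, and in $W(x)_t[i]$ exactly when all its edges are $i$-optimal.

*Step 1: hubs.* Fix a deterministic stationary policy $\pi$ aligned with $\sigma$. For each $t\in I$ and $i\in U_t$, fix such a policy $\pi_{t,i}$ for an order that begins $\sigma_1,\dots,\sigma_t,i$. Running these policies from all states gives at most $(n^2+1)m$ paths.

As in [8], sample $N=\lceil m\Lambda/L\rceil$ states uniformly and independently, and call them *hubs*. A given set of $L$ states contains no hub with probability at most $e^{-\Lambda}$. We can thus fix the hubs so that each of our paths, within steps $1,\dots,L$, visits a hub or repeats a state.

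Call a route *short* if it has length at most $L$ and either is a loop route or ends at a hub. Each of our paths belongs to a short route.

*Step 2: a basis for the ties.* Let $E_t$ be the span of the vectors $\phi(\rho)-\phi(\rho')$, where $\rho,\rho'$ are short routes from the same state and both are live at $t$. These spaces decrease with $t$. They have dimension at most $N$, because their vectors are supported on the hubs.

Build a basis of $E_n$ from such pairs, extend it to a basis of $E_{n-1}$, and continue down to $E_0$. This selects at most $N$ pairs, and for every $t$ the selected pairs that are live at $t$ span $E_t$. Let $\mathcal B$ be the set of at most $2N$ routes in the selected pairs.

*Step 3: stable values.* Call $(i,s)$ *exposed* if $i$ threatens a route of $\mathcal B$ at stage $s$. By (a), there are at most $8Nn\Lambda$ exposed pairs.

Let $I'=\{t\in I:t-\Delta\in I\}$ and $J_t=\{t-\Delta,\dots,t-1\}$. For $t\in I'$ and $i\in U_t$, call $(i,t)$ *stable* if all three of the following hold:

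1. $(i,t)$ is not exposed.
2. $(i,s)$ is exposed for fewer than $\Delta/2$ stages $s\in J_t$.
3. No $(i,s)$ with $s\in J_t$ is a drop of a piece of a route in $\mathcal B$.

Each stage lies in at most $\Delta$ windows $J_t$. So conditions 1 and 2 fail for $O(Nn\Lambda)$ pairs. By Lemma 4, condition 3 fails for $O(\Delta NL\Lambda^3)$ pairs. Since $NL\le2m\Lambda$, the number of unstable pairs is
$$O\!\left(mn\Lambda^2/L+\Delta m\Lambda^4\right)=O(n^2/C).$$
Choose $C$ so that this number is at most $n^2/40$.

Let $(i,t)$ be stable, and let $s\in J_t$ be such that $(i,s)$ is not exposed. Put $z=V_i^s-V_i^t\in\mathbb R^S$. Consider a selected pair $\rho,\rho'$ from a state $y$ that is live at $t$. Equality holds in (4) for both routes at both stages. By condition 3, their terms $c_i$ are the same at $s$ and at $t$. Subtracting gives $\langle\phi(\rho),z\rangle=z(y)=\langle\phi(\rho'),z\rangle$. By Step 2,
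$$z\perp E_t.\tag{5}$$

*Step 4: few stable values oppose an aligned action.* Fix a state $x$ and a stage $t\in I'$. We claim that there are at most
$$16L\Lambda+8n\Lambda/\Delta\tag{6}$$
values $i$ such that $(i,t)$ is stable and the edge $\pi(x)$ is not $i$-optimal at $t$.

Let $\rho$ be a short route containing the path of $\pi$ from $x$. This route is always live. The path supplies a segment in each piece of $\rho$, and these segments are always live in their pieces. By (b), at most $16L\Lambda$ values threaten one of the segments at the first stage of $I$. Set those values aside.

Let $i$ be any other value counted in the claim. The segments are optimal for $i$ in their pieces from the first stage of $I$ to stage $t$. Hence $c_i^s(\rho)=c_i^t(\rho)$ for all $s\in J_t$. Moreover, the right-hand side of (4) at stage $t$ is attained by a live path that begins with $\pi(x)$. As this edge is not $i$-optimal,
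$$V_i^t(x)>c_i^t(\rho)+\langle\phi(\rho),V_i^t\rangle.\tag{7}$$

Let $\rho'$ be a short route containing the path of $\pi_{t,i}$ from $x$. At stage $t$ it is live and not threatened by $i$, and $\phi(\rho)-\phi(\rho')\in E_t$. Take any $s\in J_t$ for which $(i,s)$ is not exposed, and define $z$ as in Step 3. Then
$$\begin{aligned}
V_i^s(x)&\ge c_i^s(\rho')+\langle\phi(\rho'),V_i^s\rangle&&\text{by (4)}\\
&\ge V_i^t(x)+\langle\phi(\rho'),z\rangle&&\text{by }c_i^s\ge c_i^t\text{ and equality in (4) at }t\\
&=V_i^t(x)+\langle\phi(\rho),z\rangle&&\text{by (5)}\\
&>c_i^s(\rho)+\langle\phi(\rho),V_i^s\rangle&&\text{by (7).}
\end{aligned}$$
Thus $i$ threatens $\rho$ at $s$. This happens at no fewer than $\Delta/2$ stages. By (a), there are at most $8n\Lambda/\Delta$ such values $i$, which proves the claim.

*Step 5: counting drops.* Let $i\in D_t$. Suppose that every state had an $i$-optimal edge that is still live at $t+1$. Following these edges would give a path in $W(x)_t[i]\cap W(x)_{t+1}$ for every $x$, contradicting $i\in D_t$.

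So some state $x$ loses all its $i$-optimal edges between stages $t$ and $t+1$. The edge $\pi(x)$ is never lost, so it is not $i$-optimal at $t$.

Each edge is lost at most once. Hence there are at most $m$ pairs $(x,t)$ at which a state loses an edge, and (6) bounds the number of stable pairs $(i,t)$ charged to each of them. The quantity (6) is $O(m\Lambda^5/n)$, so
$$\sum_{t\in I'}|D_t|\ \le\ \frac{n^2}{40}+O\!\left(\frac{m^2\Lambda^5}{n}\right).$$
By (d), the left-hand side is at least $|I'|(n/2-1)-2n\Lambda\ge n^2/20$. Therefore $m^2=\Omega(n^3/\Lambda^5)$. $\square$

## 6. Related work

### 6.1. Designing and testing aligned behaviour

Ethical embeddings were introduced for one value in [2], extended to value systems in [1], and approximated in [3]. These works take the transition structure as given and look for weights. We study which transition structures make the chosen value system visible.

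The closest work in purpose is that of Amin and Singh [9]. They identify a reward function through a logarithmic number of environments, chosen adaptively and built partly from lotteries. Brown et al. [10] design tests, including test environments, that verify alignment with one specified reward. In our setting, a single environment is fixed beforehand and must distinguish among all rankings.

Holgado-Sánchez et al. [11] learn value systems, represented by weights, in a given environment. The learning of lexicographic orders from comparisons is studied in [12,13], without sequential decisions.

### 6.2. Sorting and dynamic programming

Theorem 1 transfers to environments the sorting-network idea of Goemans [6], whose linear formulation of the permutahedron has $O(n\log n)$ constraints. Examining consecutive elements of a random order is a classical lower-bound idea. It appears in time–space trade-offs for sorting and element distinctness [14,15], and in sensitivity arguments for comparison queries [16].

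Those lower bounds concern programs that compare two inputs at a time. An aligned agent optimises over entire paths, and each edge may reward or penalise all values at once, so the bounds do not transfer directly. Lower bounds for tropical circuits [17] do allow optimisation over many paths, but they concern a prescribed optimisation problem. Theorems 3 and 4 prescribe no problem and assume only that the optima differ.

## 7. Conclusion and future work

We have determined, up to logarithmic factors, how large an environment must be to reveal a typical value system. The exponent is $1$ with stochastic transitions, $3/2$ with deterministic transitions, and $2$ when the initial state is also fixed.

These results bear on the call in [1] for new many-objective test environments. A deterministic benchmark below our thresholds confuses almost every value system with another, however its rewards are chosen. The environment of Theorem 1 confuses none, and its aligned policies and ethical embeddings are known explicitly.

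Our results assume exactly optimal behaviour, and they leave logarithmic gaps in the deterministic cases. The exponent for one stronger requirement also remains open. Theorem 1 and Example 1 reveal every value system, whereas Theorem 2 may miss a fraction $1/n$. For deterministic environments that reveal all $n!$ value systems from arbitrary initial states, we know only that the least size is $\tilde\Omega(n^{3/2})$ and $O(n^2)$.

## References

[1] M. Rodriguez-Soto, R. Rădulescu, F. Bistaffa, O. Ricart, A. Mayoral-Macau, M. Lopez-Sanchez, J.A. Rodriguez-Aguilar, A. Nowé, Multi-objective reinforcement learning for provably incentivising alignment with value systems, *Artif. Intell.*, article 104460. doi:10.1016/j.artint.2025.104460.

[2] M. Rodriguez-Soto, M. Lopez-Sanchez, J.A. Rodriguez-Aguilar, Multi-objective reinforcement learning for designing ethical environments, in: *IJCAI*, 2021, pp. 545–551.

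[3] A. Mayoral-Macau et al., An approximate embedding for designing ethical reinforcement learning environments, in: *ECAI*, 2025.

[4] Z. Gábor, Z. Kalmár, C. Szepesvári, Multi-criteria reinforcement learning, in: *ICML*, 1998.

[5] M. Ajtai, J. Komlós, E. Szemerédi, Sorting in $c\log n$ parallel steps, *Combinatorica* 3 (1983) 1–19.

[6] M.X. Goemans, Smallest compact formulation for the permutahedron, *Math. Program.* 153 (2015) 5–11.

[7] L. Zhang, G. Naitzat, L.-H. Lim, Tropical geometry of deep neural networks, in: *ICML*, 2018.

[8] J.D. Ullman, M. Yannakakis, High-probability parallel transitive-closure algorithms, *SIAM J. Comput.* 20 (1991) 100–125.

[9] K. Amin, S. Singh, Towards resolving unidentifiability in inverse reinforcement learning, arXiv:1601.06569 (2016).

[10] D.S. Brown, J. Schneider, A. Dragan, S. Niekum, Value alignment verification, in: *ICML*, 2021.

[11] A. Holgado-Sánchez, H. Billhardt, A. Fernández, S. Ossowski, Learning the value systems of agents with preference-based and inverse reinforcement learning, arXiv:2602.04518 (2026).

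[12] M. Schmitt, L. Martignon, On the complexity of learning lexicographic strategies, *J. Mach. Learn. Res.* 7 (2006) 55–83.

[13] J. Dombi, C. Imreh, N. Vincze, Learning lexicographic orders, *Eur. J. Oper. Res.* 183 (2007) 748–756.

[14] A. Borodin, M.J. Fischer, D.G. Kirkpatrick, N.A. Lynch, M. Tompa, A time-space tradeoff for sorting on non-oblivious machines, *J. Comput. Syst. Sci.* 22 (1981) 351–364.

[15] A.C.-C. Yao, Near-optimal time-space tradeoff for element distinctness, *SIAM J. Comput.* 23 (1994) 966–975.

[16] I. Hu, D. van Melkebeek, A. Morgan, Lower bound techniques in the comparison-query model and applications to inversion minimization, *Theory Comput.* 20 (7) (2024) 1–62.

[17] S. Jukna, Tropical complexity, Sidon sets, and dynamic programming, *SIAM J. Discrete Math.* 30 (2016) 2064–2085.
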